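# Superquadratic Convergence of a Primal-Dual Interior Point Algorithm with One Evaluation per Iteration and without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze a primal-dual interior point method for nonconvex problems with linear equalities and nonlinear inequalities. Its iterates are assumed to converge to a point at which the active constraint gradients are independent and the strong second-order sufficient condition holds. Strict complementarity is not required. Eventually, each weighted barrier subproblem needs one factorization of a primal-dual matrix and one evaluation, at a single point, of the problem functions and their first two derivatives. If the data are of Hölder class $C^s$ with $s>3$, the iterates converge componentwise with a Q-order strictly larger than two. This order is explicit. It depends only on $s$ and on a bound $\nu$ on the number of variables in each nonlinear element function, where the elements are evaluated individually. For $\nu=1$ it approaches $3.30$ as $s$ grows. We prove that no deterministic method using such evaluations can guarantee a higher order when $\nu=1$, or when $\nu$ is arbitrary and $3\le s\le5$. The results extend to evaluations of derivatives of any order.

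**Keywords:** primal-dual interior point method, componentwise convergence, strict complementarity, partial separability, optimal order.

## 1 Introduction

We study the final phase of interior point methods for the problem

$$\min f(x)\quad\text{subject to}\quad Ax=b,\quad c(x)\ge0,\tag{1.1}$$

where $f$ and the $p\geq1$ components of $c$ are smooth and possibly nonconvex. These methods approximately minimize a logarithmic barrier function for a sequence of barrier parameters that tends to zero.

Gould, Orban, Sartenaer and Toint [5] proved that one primal-dual Newton step eventually suffices for each parameter. They assume three continuous derivatives, independent active gradients, second-order sufficiency and strict complementarity. They obtain any prescribed Q-order below two, componentwise in coordinates where the tangent to the central path has no zero entry. They leave open what happens without strict complementarity.

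Quadratic convergence in norm is known under similar assumptions [3, 24], and the analysis of [5] has been carried over to nonlinear systems [6] and to manifolds [13]. The closest extension is that of Heeman and Forsgren [8], who obtain any order below $q$ from derivatives of order at most $q$, again under strict complementarity. Vicente and Wright [19] allow dependent gradients but keep strict complementarity. Fast convergence without it has been studied for linear complementarity problems [10, 16] and for semidefinite optimization [11].

In these results for nonlinear programming, the order of convergence never exceeds the order of the highest derivative evaluated. One can pass that limit by sampling at several points per iteration [18, 21]. We show that one point is enough, that strict complementarity can be dropped at the same time, and that the resulting order is optimal over a range of smoothness classes.

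To describe the results, suppose that $f$ and $c$ are sums of polynomials and of $C^s$ element functions, each depending on at most $\nu$ linear combinations of the variables. Every problem has this form with $\nu$ equal to the number of variables, and $\nu$ is often much smaller [7]. Suppose also that the iterates converge to a point satisfying linear independence and the strong second-order condition. With first and second derivatives, Theorem 7 gives the following componentwise Q-orders.

| | $s=3$ | $s=4$ | $s=5$ | $s=6$ | $s\to\infty$ |
|---|---|---|---|---|---|
| $\nu=1$ | 2 | 2.414 | 2.732 | 3 | 3.303 |
| $\nu=2$ | 2 | 2.206 | 2.359 | | |
| $\nu=3$ | 2 | 2.107 | 2.190 | | |

For $3\le s\le5$ and any $\nu$, the order is the root $\rho\ge2$ of $\rho^\nu(\rho-2)=s-3$. No change of coordinates is needed. With derivatives up to order $q$ and $s>q+1$, the order exceeds $q$, which improves on [8] for every $q$. Theorem 9 shows that no deterministic method with the same evaluations can guarantee more than $\rho$. In particular, smoothness beyond the $C^3$ of [5] is necessary to guarantee an order above two.

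Several ingredients are classical. Reusing past derivatives raises the order in one variable [18], within limits found in [1], and the number $3.303$ is known from univariate line searches [17]. In several variables, the usefulness of past data depends on the position of past points [9, 23]. Third derivatives are estimated from past iterates in [15, 20], and elementwise approximation comes from [7]. Our treatment of degenerate constraints draws on their identification [4, 10], on the square-root parametrization of [16], and on the square-root form of complementarity in [2]. The lower bound uses a resisting oracle [12].

Our main device is a small, predetermined perturbation of the barrier subproblems. It forces past iterates into general position for all elements simultaneously, whichever inner minimization produced them.

Section 2 fixes notation and assumptions, and §3 examines the linearized optimality conditions. The algorithm is stated in §4 and its trial point is constructed in §5. We prove the convergence results in §6 and the lower bound in §7, and conclude in §8.

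## 2 Notation and assumptions

### 2.1 Notation

All iterates will satisfy $Ax=b$, so we parametrize this affine set and drop the equalities. From now on, $n$ is its dimension and $x\in\mathbb R^n$. We write $w=(x,z)\in\mathbb R^N$, where $z$ contains the inequality multipliers and $N=n+p$. The Jacobian of $c$ is $J$, and the Lagrangian is $L(w)=f(x)-c(x)^Tz$. We call $w$ *strictly feasible* if $(c(x),z)>0$. Vector norms are Euclidean.

A function is of class $C^s$ if it has $\lfloor s\rfloor$ continuous derivatives and, when $s$ is not an integer, the last of these is Hölder continuous with exponent $s-\lfloor s\rfloor$.

Besides the usual $O$, $o$ and $\Theta$, we write $\alpha_k=\tilde O(\beta_k)$ if $\|\alpha_k\|\le\kappa^k\beta_k$ for some $\kappa$ and all large $k$. A sequence $\alpha_k$ is *negligible* if $\kappa^k\alpha_k\to0$ for every $\kappa$. A negligible sequence remains so when multiplied by $\tilde O(1)$.

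For $\mathcal D\subseteq\{1,\dots,p\}$, let $\Psi(w;\mathcal D)\in\mathbb R^N$ have $\nabla_xL(w)$ as its first $n$ components, and

$$[\Psi(w;\mathcal D)]_{n+i}=\begin{cases}c_i(x)z_i,&i\notin\mathcal D,\\ \sqrt{c_i(x)z_i},&i\in\mathcal D.\end{cases}$$

Given positive numbers $\sigma=(\sigma_i)_{i\in\mathcal D}$, the map $\Psi^\sigma$ is obtained by replacing each square root by $\frac12(c_i(x)/\sigma_i+\sigma_iz_i)$. For positive $c_i$ and $z_i$,

$$\tfrac12(c_i/\sigma_i+\sigma_iz_i)-\sqrt{c_iz_i}=\tfrac12\left(\sqrt{c_i/\sigma_i}-\sqrt{\sigma_iz_i}\right)^2.\tag{2.1}$$

### 2.2 Assumptions

Fix integers $q\ge2$ and $\nu\ge1$ and a real number $s\ge q+1$. Set

$$r=\left\lfloor\frac{s}{q+1}\right\rfloor,\qquad\theta_0=q,\qquad\theta_j=q+1\ \ (0<j<r),\qquad\theta_r=s-r(q+1),$$

so that $\sum_j\theta_j=s-1$. Let $\rho=\rho(q,\nu,s)$ be the unique positive solution of

$$\rho=\sum_{j=0}^r\theta_j\rho^{-j\nu}.\tag{2.2}$$

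Then $\rho\ge q$, with equality only when $s=q+1$. Moreover, $\rho<q+(q+1)/(\rho^\nu-1)$. Hence $\rho<q+2$ always, and $\rho<q+1$ when $\nu\ge2$.

Let $w^*=(x^*,z^*)$ be a Karush–Kuhn–Tucker (KKT) point. We assume the following.

**AS1** The gradients of the constraints active at $x^*$ are linearly independent.

**AS2** We have $v^T\nabla_{xx}L(w^*)v>0$ for every $v\ne0$ that satisfies $\nabla c_i(x^*)^Tv=0$ whenever $z_i^*>0$.

**AS3** Each of $f,c_1,\dots,c_p$ is a known polynomial plus a known linear combination of finitely many *elements* $\varphi_e(U_ex)$. The matrices $U_e\in\mathbb R^{\nu_e\times n}$ are known and have full row rank $\nu_e\le\nu$.

**AS4** Each $\varphi_e$ is of class $C^s$ near $U_ex^*$, and either $\nu=1$ or $s<q+1+\rho$.

AS2 is the strong second-order condition of [14]. Under strict complementarity, AS1 and AS2 reduce to the conditions of [5]. AS3 always holds for $\nu\ge n$, with $f$ and the $c_i$ as elements. The inequality in AS4 holds whenever $s\le2q+1$, and smoother data may always be treated with a smaller $s$. When $\nu\ge2$, AS4 implies that $r=1$ and $\theta_1<\rho$.

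An *evaluation at $x$* returns the derivatives of orders $0,\dots,q$ of each $\varphi_e$ at $U_ex$. For $q=2$, with $f$ and the $c_i$ as elements, these are the data from which the Newton step of [5] is formed.

## 3 Preliminary results

Let $\mathcal D_*=\{i\mid c_i(x^*)=z_i^*=0\}$, so that strict complementarity means $\mathcal D_*=\emptyset$. For $\sigma>0$ indexed by $\mathcal D_*$, put $K(\sigma)=\nabla\Psi^\sigma(w^*)$. For $v=(v_x,v_z)$, write $\gamma_i(v)=\nabla c_i(x^*)^Tv_x$, and let

$$\mathcal K=\{v\mid\gamma_i(v)\ge0\text{ and }[v_z]_i\ge0\text{ for all }i\in\mathcal D_*\}.$$

Define $G:\mathcal K\to\mathbb R^N$ by $[G(v)]_{n+i}=\sqrt{\gamma_i(v)[v_z]_i}$ for $i\in\mathcal D_*$. The other components of $G(v)$ are those of $K(\sigma)v$, which do not depend on $\sigma$. If the points $w^*+\epsilon_jv_j$ are strictly feasible, $\epsilon_j\to0^+$ and $v_j\to v$, Taylor's theorem gives

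$$v\in\mathcal K\qquad\text{and}\qquad\Psi(w^*+\epsilon_jv_j;\mathcal D_*)/\epsilon_j\to G(v).\tag{3.1}$$

**Lemma 1** *Under AS1–AS4, every $K(\sigma)$ is nonsingular, $G$ is injective, and*

$$\|w-w^*\|=O(\|\Psi(w;\mathcal D_*)\|)\tag{3.2}$$

*for strictly feasible $w$ near $w^*$.*

**Proof.** Let $v$ be either a null vector of $K(\sigma)$ or the difference of two points with the same image under $G$. In both cases:

- $\nabla_{xx}L(w^*)v_x=J(x^*)^Tv_z$;
- $\gamma_i(v)=0$ if $z_i^*>0$, and $[v_z]_i=0$ if $c_i(x^*)>0$;
- $\gamma_i(v)[v_z]_i\le0$ if $i\in\mathcal D_*$.

For a null vector, the last property follows from $\gamma_i(v)=-\sigma_i^2[v_z]_i$. For a difference, it holds because increasing both of two nonnegative numbers increases their product.

Therefore $v_x^T\nabla_{xx}L(w^*)v_x=\sum_i\gamma_i(v)[v_z]_i\le0$. Now AS2 gives $v_x=0$, and AS1 gives $v_z=0$. This proves the first two claims.

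If (3.2) failed, then (3.1), applied to normalized differences $w-w^*$, would give a unit vector $v\in\mathcal K$ with $G(v)=0=G(0)$. This contradicts injectivity. □

## 4 The algorithm

Choose $\mu_0\in(0,1)$, and let $\bar u\in\mathbb R^N$ consist of $n$ zeros followed by $p$ ones. Define

$$\mu_k=2^{-k^2}\mu_0^{\rho^k},\qquad t_k=2^{-k},\qquad u(t)=\bar u+(t^{N+1},t^{N+2},\dots,t^{2N})^T,\qquad u_k=u(t_k).$$

Given an estimate $\mathcal D_k$ of $\mathcal D_*$, the $k$-th barrier subproblem is

$$\min_x\ f(x)-\mu_k\sum_{j=1}^n[u_k]_j[x]_j-\sum_{i=1}^p\omega_i\log c_i(x).\tag{4.1}$$

Here $\omega_i=\mu_k[u_k]_{n+i}$ for $i\notin\mathcal D_k$, and $\omega_i$ is the square of this number for $i\in\mathcal D_k$. The primal-dual stationarity conditions are $\Psi(w;\mathcal D_k)=\mu_ku_k$, and our stopping test is

$$(c(x),z)>0,\qquad\|\Psi(w;\mathcal D_k)-\mu_ku_k\|\le t_k^{2N+1}\mu_k.\tag{4.2}$$

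When $\mathcal D_k=\emptyset$, this gives $\Psi(w;\emptyset)-\mu_k\bar u=o(\mu_k)$. Such points eventually pass the usual tests for the unperturbed barrier problem, with any tolerances proportional to $\mu_k$.

In iteration $k$, we call a point *acceptable* if it is well defined, lies within $\mu_k^{1/2}$ of $w_k$, and satisfies (4.2) with index $k+1$.

> **Algorithm 4.1**
>
> **Initialization.** Set $\mathcal D_0=\emptyset$ and $k=0$. Find $w_0$ satisfying (4.2).
>
> **Step 1.** Set $\mathcal D_{k+1}=\{i\mid c_i(x_k)+[z_k]_i\le\mu_k^{1/3}\}$.
>
> **Step 2.** Compute the trial point $w_k^+$ of §5. If it is acceptable, take it as $w_{k+1}$ and go to Step 5.
>
> **Step 3.** Starting from $w_k$, apply $q$ Newton steps to $\Psi(w;\mathcal D_{k+1})=\mu_{k+1}u_{k+1}$. If the result is acceptable, take it as $w_{k+1}$ and go to Step 5.
>
> **Step 4.** Use any inner minimization to find $w_{k+1}$ satisfying (4.2) with index $k+1$.
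>
> **Step 5.** Increase $k$ by one and return to Step 1.

Our analysis is local and rests on one further assumption.

**AS5** Every inner minimization terminates. Either $w_k\to w^*$, or $\mathcal D_*=\emptyset$ and $w^*$ is a limit point of $\{w_k\}$.

The second alternative is the hypothesis of [5]. By (4.2), every limit point is a KKT point. The first alternative therefore holds, for example, if the iterates are bounded and the KKT point is unique.

The quantity that governs the accuracy of our trial point is

$$\Delta_k=\prod_{j=0}^r\mu_{k-j\nu}^{\theta_j},\qquad\text{which satisfies}\qquad\mu_k^{s-1}\le\Delta_k\le\mu_k^2.\tag{4.3}$$

By (2.2), the powers of $\mu_0$ cancel in $\Delta_k/\mu_{k+1}$, leaving $2^{-(s-2)k^2+O(k)}$. Also $\mu_k^{\lceil\rho\rceil}/\mu_{k+1}\le2^{(k+1)^2-2k^2}$. Together with the definition of $\mu_k$, this shows that

$$\frac{\Delta_k}{\mu_{k+1}},\quad\frac{\mu_k^{\lceil\rho\rceil}}{\mu_{k+1}},\quad\frac{\mu_{k+1}}{\mu_k}\quad\text{and}\quad\mu_k\quad\text{are negligible}.\tag{4.4}$$

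## 5 Choosing the trial point

The trial point uses only evaluations at $x_k$ and at earlier iterates. It is undefined if there are too few of these, or if one of the interpolation problems or linear systems below is singular.

### 5.1 Models of the elements

Fix an element $\varphi=\varphi_e$, and put $\xi_j=U_ex_{k-j}$ and $d_j=\xi_j-\xi_0$.

If $\nu=1$, the model $\tilde\varphi$ is the polynomial of degree less than $(r+1)(q+1)$ that matches $\varphi$ and its first $q$ derivatives at $\xi_0,\dots,\xi_r$.

If $\nu\ge2$, we set

$$\tilde\varphi(\xi_0+h)=\sum_{i=0}^q\frac{D^i\varphi(\xi_0)[h]^i}{i!}+\frac{T[h]^{q+1}}{(q+1)!},$$

where the symmetric $(q+1)$-linear form $T$ is specified on the basis $d_1,\dots,d_{\nu_e}$. For $j_0\le j_1\le\dots\le j_q$ with $j_0<\nu_e$, let

$$T[d_{j_0},\dots,d_{j_q}]=\big(D^q\varphi(\xi_{j_0})-D^q\varphi(\xi_0)\big)[d_{j_1},\dots,d_{j_q}].\tag{5.1}$$

The one remaining entry is

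$$T[d_{\nu_e}]^{q+1}=\pi^{(q+1)}(0),\tag{5.2}$$

where $\pi$ is the polynomial of degree at most $2q+1$ that matches $\tau\mapsto\varphi(\xi_0+\tau d_{\nu_e})$ and its first $q$ derivatives at $\tau=0$ and $\tau=1$.

### 5.2 The primal-dual step

For $i\in\mathcal D_{k+1}$, set $[\sigma_k]_i=\sqrt{c_i(x_k)/[z_k]_i}$, and write $\Psi_k=\Psi^{\sigma_k}$. Let $\tilde\Psi_k$ be the same map for the problem in which every element is replaced by its model. Since $q\ge2$, the two maps have the same value and Jacobian at $w_k$. This Jacobian is the usual primal-dual matrix, with the rows belonging to $\mathcal D_{k+1}$ rescaled.

From a point $v^0$, compute

$$v^{i+1}=v^i-\nabla\tilde\Psi_k(v^0)^{-1}\big(\tilde\Psi_k(v^i)-\mu_{k+1}u_{k+1}\big),\qquad i=0,\dots,\ell-1,\tag{5.3}$$

and set $w_k^+=v^\ell$. This takes one factorization and $\ell$ solves. We consider two variants.

**Variant A.** Take $v^0=w_k$ and $\ell=\lceil\rho\rceil-1$.

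**Variant B.** This variant requires $\nu=N$ and $s\le2q+1$. Take $\ell=q-1$, and let $v^0$ be the secant point [22] defined by

$$v^0=w_k+\sum_{j=1}^N\alpha_j(w_{k-j}-w_k),\qquad\sum_{j=1}^N\alpha_j\big(\Psi_k(w_{k-j})-\Psi_k(w_k)\big)=\mu_{k+1}u_{k+1}-\Psi_k(w_k).\tag{5.4}$$

Variant A is our main method. Variant B permits a direct comparison with [5], since for $q=2$ it solves just one primal-dual system, although it also needs the dense system (5.4). Both variants incur the interpolation work of §5.1.

## 6 Local convergence analysis

Throughout this section, AS1–AS5 hold and either variant is used. We first reduce the second alternative of AS5 to the first.

**Lemma 2** *The whole sequence $\{w_k\}$ converges to $w^*$.*

**Proof.** We may suppose that $\mathcal D_*=\emptyset$. Then $\Psi(\cdot;\emptyset)$ is $C^2$ near $w^*$, and its Jacobian at $w^*$ is nonsingular by Lemma 1. Let $\mathcal V$ be a ball about $w^*$ on which (3.2) holds, and take a large $k$ with $w_k\in\mathcal V$.

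Whatever $\mathcal D_k$ is, (4.2) gives $\Psi(w_k;\emptyset)=O(\mu_k)$. Hence $w_k-w^*=O(\mu_k)$ and $\mathcal D_{k+1}=\emptyset$.

If Step 3 is reached, quadratic convergence of Newton's method gives a point within $O(\mu_k)$ of $w_k$ whose residual is $O(\mu_k^{2^q})$. Since $2^q\ge q+2\ge\lceil\rho\rceil$, this residual is a negligible multiple of $\mu_{k+1}$. Each product $c_iz_i$ is therefore positive. One factor is positive by strict complementarity, so both are, and the point is acceptable.

Thus Step 4 is not reached, and $w_{k+1}-w^*=O(\mu_k^{1/2})$. In particular $w_{k+1}\in\mathcal V$, and induction completes the proof. □

The stopping test alone determines the direction from which the iterates approach $w^*$.

**Lemma 3** *We have $\mathcal D_k=\mathcal D_*$ for all large $k$. There is a vector $\sigma^*>0$ such that, with $K_*=K(\sigma^*)$,*

$$\frac{w_k-w^*}{\mu_k}=K_*^{-1}u_k+O(t_k^{2N+1}),\qquad\sigma_k=\sigma^*+O(t_k^{N+1}).\tag{6.1}$$

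*Moreover, $\bar v=K_*^{-1}\bar u$ satisfies $\gamma_i(\bar v)=\sigma_i^*$ and $[\bar v_z]_i=1/\sigma_i^*$ for $i\in\mathcal D_*$.*

**Proof.** For any $\mathcal D_k$, (4.2) gives $\Psi(w_k;\mathcal D_*)=O(\mu_k^{1/2})$. By (3.2), $w_k-w^*=O(\mu_k^{1/2})$, so Step 1 eventually returns $\mathcal D_*$.

A second application of (3.2) now shows that $v_k=(w_k-w^*)/\mu_k$ is bounded. By (3.1), each of its limit points solves $G(v)=\bar u$. Since $G$ is injective, $v_k$ converges to the unique solution $\bar v$.

For $i\in\mathcal D_*$ we have $\gamma_i(\bar v)[\bar v_z]_i=1$. Put $\sigma_i^*=\gamma_i(\bar v)>0$. Then $G$ is smooth near $\bar v$, with $\nabla G(\bar v)=K_*$ and $K_*\bar v=\bar u$. Taylor's theorem and (4.2) give

$$G(v_k)=\Psi(w_k;\mathcal D_*)/\mu_k+O(\mu_k)=u_k+O(t_k^{2N+1}).$$

Expanding the local inverse of $G$ about $\bar u$, we obtain

$$v_k=\bar v+K_*^{-1}(u_k-\bar u)+O\big(t_k^{2N+1}+\|u_k-\bar u\|^2\big).$$

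Since $\|u_k-\bar u\|^2=O(t_k^{2N+2})$, this is the first estimate in (6.1). It implies $v_k=\bar v+O(t_k^{N+1})$, and the second estimate follows from the definition of $\sigma_k$. □

We can now see the purpose of the perturbation $u_k-\bar u$.

**Lemma 4**

*(i) For each nonzero $a\in\mathbb R^N$, there are a number $\alpha\ne0$ and an integer $m\in[0,2N]$ such that*

$$a^T(w_k-w^*)=\alpha t_k^m\mu_k(1+o(1)).$$

*(ii) Let $\Lambda\in\mathbb R^{d\times N}$ have full row rank. For large $k$, the matrix with columns $\Lambda(w_{k-j}-w_k)/\mu_{k-j}$, $j=1,\dots,d$, is nonsingular and its inverse is $\tilde O(1)$.*

**Proof.** The coefficients of $t^{N+1},\dots,t^{2N}$ in the polynomial $a^TK_*^{-1}u(t)$ are the entries of $K_*^{-T}a$. The polynomial is therefore nonzero. Taking its lowest term and using (6.1) proves (i).

For the same reason, the components of $\Lambda K_*^{-1}u(t)$ are linearly independent polynomials of degree at most $2N$. Gaussian elimination gives a nonsingular matrix $B$ and integers $0\le m_1<\dots<m_d\le2N$ such that

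$$[B\Lambda K_*^{-1}u(t)]_i=t^{m_i}(1+O(t)).$$

By (6.1) and (4.4), column $j$ of the matrix in (ii) is $\Lambda K_*^{-1}u(2^jt_k)+O(t_k^{2N+1})$. Multiply this matrix by $B$ and divide row $i$ by $t_k^{m_i}$. The result converges to the nonsingular Vandermonde matrix $[2^{jm_i}]_{i,j}$. The inverse of the original matrix is thus $O(t_k^{-2N})=\tilde O(1)$. □

**Lemma 5** *For large $k$, the element models are well defined. Uniformly on any ball about $\xi_0$ of radius $\tilde O(\mu_k)$,*

$$|\tilde\varphi-\varphi|+\|\nabla\tilde\varphi-\nabla\varphi\|=\tilde O(\Delta_k),$$

*and the derivatives of $\tilde\varphi$ of order at most three are $\tilde O(1)$.*

**Proof.** Let $P$ be the Taylor polynomial of $\varphi$ of degree $\lfloor s\rfloor$ at $\xi_0$, and let $R=\varphi-P$. Then

$$D^iR(\xi)=O(\|\xi-\xi_0\|^{s-i}),\qquad0\le i\le\lfloor s\rfloor.\tag{6.2}$$

It suffices to prove that the model exists and that

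$$\tilde\varphi(\xi)-P(\xi)=\tilde O(\mu_k\Delta_k)\qquad\text{for }\|\xi-\xi_0\|\le\mu_k.\tag{6.3}$$

Indeed, $\tilde\varphi-P$ is a polynomial of bounded degree. By scaling and equivalence of norms, (6.3) makes its $i$-th derivative $\tilde O(\mu_k^{1-i}\Delta_k)$ on the balls in question. Both estimates of the lemma then follow from (6.2) and (4.3).

*The case $\nu=1$.* For $l<j$, Lemma 4(i) and (4.4) give

$$|\xi_j-\xi_l|=O(\mu_{k-j}),\qquad|\xi_j-\xi_l|^{-1}=\tilde O(\mu_{k-j}^{-1}).\tag{6.4}$$

The nodes are thus distinct. Interpolation reproduces $P$, so $\tilde\varphi-P$ is the interpolant of $R$. That is,

$$\tilde\varphi-P=\sum_{j=0}^rQ_jP_j,\qquad Q_j(\xi)=\prod_{l\ne j}(\xi-\xi_l)^{q+1},$$

where $P_j$ is the Taylor polynomial of $R/Q_j$ of degree $q$ at $\xi_j$. In particular, $P_0=0$.

For $j\ge1$ and $i\le q$, the Leibniz rule, (6.2) and (6.4) give

$$(R/Q_j)^{(i)}(\xi_j)=\tilde O\big(\mu_{k-j}^{s-i}/|Q_j(\xi_j)|\big).$$

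If $|\xi-\xi_0|\le\mu_k$, we therefore have

$$P_j(\xi)=\tilde O\left(\frac{\mu_{k-j}^s}{|Q_j(\xi_j)|}\right),\qquad\frac{Q_j(\xi)}{Q_j(\xi_j)}=\tilde O\left(\prod_{l<j}\left(\frac{\mu_{k-l}}{\mu_{k-j}}\right)^{q+1}\right).$$

Consequently,

$$Q_j(\xi)P_j(\xi)=\tilde O\Big(\mu_{k-j}^{s-j(q+1)}\prod_{l<j}\mu_{k-l}^{q+1}\Big).$$

Since $s-j(q+1)=\theta_j+\dots+\theta_r$, and $\mu_{k-j}\le\mu_{k-l}$ for $l\ge j$, this is $\tilde O(\mu_k\Delta_k)$.

*The case $\nu\ge2$.* Here $r=1$ and $\Delta_k=\mu_k^q\eta_k$, where $\eta_k=\mu_{k-\nu}^{\theta_1}$. Put $\beta=\min(\theta_1,1)$. Then

$$\mu_{k-\nu+1}^\beta=O(\eta_k).\tag{6.5}$$

This follows from monotonicity if $\theta_1\le1$, and from $\theta_1<\rho$ otherwise.

We have $d_j=O(\mu_{k-j})$. By Lemma 4(ii) with $\Lambda=[U_e\ \ 0]$, the vectors $d_j/\mu_{k-j}$ form a basis in which every unit vector has coordinates $\tilde O(1)$. In particular, $T$ is well defined.

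Let $S=T-D^{q+1}\varphi(\xi_0)$. For an entry defined by (5.1), integration along $d_{j_0}$ and (6.5) give

$$S[d_{j_0},\dots,d_{j_q}]=O\Big(\|d_{j_0}\|^\beta\prod_{i=0}^q\|d_{j_i}\|\Big)=O\Big(\eta_k\prod_{i=0}^q\mu_{k-j_i}\Big).$$

The interpolation in (5.2) reproduces $P$, because $\lfloor s\rfloor\le2q+1$. Also, $\pi^{(q+1)}(0)$ is a fixed linear combination of the interpolation data. Hence (6.2) gives

$$S[d_{\nu_e}]^{q+1}=O(\|d_{\nu_e}\|^s)=O(\eta_k\mu_{k-\nu_e}^{q+1}).$$

It follows that $S=\tilde O(\eta_k)$. Terms of $P$ of degree above $q+1$ occur only when $\beta=1$. On the ball in (6.3), they are $O(\mu_k^{q+2})=O(\mu_k^{q+1}\eta_k)$ by (6.5). This proves (6.3). □

We next show that Steps 3 and 4 are eventually never used.

**Theorem 6** *Under AS1–AS5, the trial point is acceptable for all large $k$. Each such iteration needs one evaluation, at $x_{k+1}$, and one factorization of a primal-dual matrix. The factorization is used $\lceil\rho\rceil-1$ times in Variant A and $q-1$ times in Variant B.*

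**Proof.** By Lemma 3, the maps $\Psi_k$ vanish at $w^*$ and have uniformly bounded second derivatives near $w^*$, and $\nabla\Psi_k(w_k)\to K_*$. By Lemma 5, on balls about $w_k$ of radius $\tilde O(\mu_k)$,

$$\tilde\Psi_k-\Psi_k=\tilde O(\Delta_k),\qquad D^2\tilde\Psi_k=\tilde O(1).\tag{6.6}$$

Write $R_i=\tilde\Psi_k(v^i)-\mu_{k+1}u_{k+1}$. We first claim that

$$v^0-w_k=\tilde O(\mu_k),\qquad R_0=\tilde O(\mu_k),\qquad\|R_0\|^{\ell+1}/\mu_{k+1}\text{ is negligible}.\tag{6.7}$$

In Variant A, this follows from (4.2) and (4.4). In Variant B, we use

$$\Psi_k(w_{k-j})-\Psi_k(w_k)=\nabla\Psi_k(w_k)(w_{k-j}-w_k)+O(\mu_{k-j}^2).\tag{6.8}$$

After division by $\mu_{k-j}$, the remainder is negligible. Lemma 4(ii) with $\Lambda=I$ then shows that (5.4) has a unique solution, with $\alpha_j=\tilde O(\mu_k/\mu_{k-j})$. Hence $v^0-w_k=\tilde O(\mu_k)$. Expanding $\tilde\Psi_k$ about $w_k$ and using (5.4) and (6.8), we find

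$$\|R_0\|=\sum_j|\alpha_j|\,O(\mu_{k-j}^2)+\tilde O(\mu_k^2)=\tilde O(\mu_k\mu_{k-N}).$$

Since $\nu=N$ and $\theta_1\le q$, we obtain $\|R_0\|^q=\tilde O(\Delta_k)$. This proves (6.7).

By (6.6) and (6.7), $\nabla\tilde\Psi_k(v^0)\to K_*$. Thus (5.3) is well defined and $v^{i+1}-v^i=O(\|R_i\|)$. Furthermore,

$$R_{i+1}=\tilde\Psi_k(v^{i+1})-\tilde\Psi_k(v^i)-\nabla\tilde\Psi_k(v^0)(v^{i+1}-v^i).$$

Using (6.6), induction on $i$ gives $v^i-v^0=O(\|R_0\|)$ and $R_i=\tilde O(\|R_0\|^{i+1})$. It follows that $w_k^+-w_k=\tilde O(\mu_k)=o(\mu_k^{1/2})$. By (4.4), (6.6) and (6.7), it also follows that

$$\Psi_k(w_k^+)/\mu_{k+1}-u_{k+1}\quad\text{is negligible}.\tag{6.9}$$

It remains to deduce (4.2). We have $w_k^+\to w^*$ and

$$\Psi_k(w_k^+)=K(\sigma_k)(w_k^+-w^*)+O(\|w_k^+-w^*\|^2).$$

So (6.9) gives first $w_k^+-w^*=O(\mu_{k+1})$ and then, by (6.1),

$$(w_k^+-w^*)/\mu_{k+1}=\bar v+O(t_k^{N+1}).\tag{6.10}$$

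For $i\notin\mathcal D_*$, the product $c_iz_i$ at $w_k^+$ is positive by (6.9). One factor has a positive limit, so both are positive.

For $i\in\mathcal D_*$, Lemma 3 and (6.10) show that $c_i/[\sigma_k]_i$ and $[\sigma_k]_iz_i$ are both of the form $\mu_{k+1}(1+O(t_k^{N+1}))$ at $w_k^+$. They are therefore positive, and the difference (2.1) is $O(t_k^{2N+2}\mu_{k+1})$. Together with (6.9), this yields

$$\Psi(w_k^+;\mathcal D_*)-\mu_{k+1}u_{k+1}=O(t_k^{2N+2}\mu_{k+1})=o(t_{k+1}^{2N+1}\mu_{k+1}).$$

Hence $w_k^+$ is acceptable. The evaluation that verifies this also supplies the only new data needed for the next trial point. □

Our main result follows.

**Theorem 7** *Under AS1–AS5, we have $\|w_k-w^*\|=\Theta(\mu_k)$, at the cost per iteration stated in Theorem 6. Let $\psi$ be a real function of class $C^2$ near $w^*$ with $\nabla\psi(w^*)\ne0$, and put $E_k=|\psi(w_k)-\psi(w^*)|$. Then $E_k>0$ for large $k$, and*

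$$\lim_{k\to\infty}\frac{\log E_{k+1}}{\log E_k}=\rho(q,\nu,s).\tag{6.11}$$

*In particular, $E_{k+1}=o(E_k^\tau)$ for every $\tau<\rho$. Every component of $z_k$, and every variable of (1.1) that is not fixed by $Ax=b$, converges with Q-order $\rho$ in this sense.*

**Proof.** The first claim follows from (6.1), since $\bar v\ne0$. By Taylor's theorem,

$$\psi(w_k)-\psi(w^*)=\nabla\psi(w^*)^T(w_k-w^*)+O(\mu_k^2).$$

Lemma 4(i) now gives $E_k=|\alpha|2^{-mk}\mu_k(1+o(1))$ with $\alpha\ne0$. Thus $\log E_k=\rho^k\log\mu_0+O(k^2)$, which proves (6.11). The variables listed in the last claim are nonconstant affine functions of $w$. □

If $A$ has full row rank and the data of (1.1) are $C^3$, the least-squares multipliers for $Ax=b$ are $C^2$ functions of $w$. Their errors are then $O(\mu_k)$, and (6.11) holds for each one whose gradient at $w^*$ is nonzero.

Taking $f$ and the $c_i$ as elements gives a statement that assumes no structure.

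**Corollary 8** *Suppose that AS1, AS2 and AS5 hold, that $q=2$, and that $f$ and $c$ are of class $C^{3+\theta}$ near $x^*$, where $0<\theta\le2$. Run the algorithm with $s=3+\theta$.*

*(i) Variant B eventually solves one primal-dual system per barrier parameter. Its componentwise Q-order is the root $\rho>2$ of $\rho^{n+p}(\rho-2)=\theta$.*

*(ii) Variant A with $\nu=n$ eventually solves two primal-dual systems, with the same matrix, per barrier parameter. Its componentwise Q-order is the root $\rho>2$ of $\rho^n(\rho-2)=\theta$.*

## 7 Optimality of the order

A *deterministic method* is given all problem data except the element functions. From the evaluations at $x_1,\dots,x_{k-1}$, it chooses the next evaluation point $x_k$ and an estimate $\hat x_k$ of the solution. It may use unlimited computation and memory, and its points need not be feasible.

**Theorem 9** *Let $q\ge2$, $\nu\ge1$, $s\ge q+1$ and $\rho=\rho(q,\nu,s)$. For every deterministic method, there are a convex problem in $\nu+1$ variables and a constant $\kappa$ such that*

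$$\|\hat x_k-x^*\|\ge\exp(-\kappa\rho^k)\qquad\text{for all }k\ge1.$$

*The problem has a unique solution $x^*$ and elements of class $C^s$. It satisfies AS1–AS3 and strict complementarity.*

**Proof.** *The family of problems.* Put $n=\nu+1$ and $E=(r+1)\nu+1$. Choose unit vectors $b_1,\dots,b_E\in\mathbb R^n$, any $n$ of which are independent. By compactness of the unit sphere, there is $\beta\in(0,1]$ such that

$$\text{for each unit vector }a,\text{ at most }\nu\text{ indices }e\text{ satisfy }|a^Tb_e|<\beta.\tag{7.1}$$

Let the rows of $U_e$ be an orthonormal basis of $b_e^\perp$. We use the problems

$$f(x)=\tfrac12\|x\|^2+\sum_{e=1}^E\varphi_e(U_ex),\qquad c(x)=1-\|x\|^2.$$

Let $\|\varphi\|_s$ be the sum of the supremum norms of the derivatives of orders $0,\dots,\lfloor s\rfloor$, plus the Hölder seminorm of the last one if $s$ is not an integer. Set $M=6(E+2)$ and $\epsilon=1/(8M)$.

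We shall keep $\sum_e\|\varphi_e\|_s\le\epsilon$. Then $\|\nabla^2f-I\|\le\epsilon$, and the unique minimizer of $f$ has norm at most $\epsilon$. All the stated regularity conditions follow.

Let $\lambda\in(0,\frac12]$ be a small constant. The finitely many restrictions placed on it below do not depend on $k$. Define

$$\delta_j=1\quad(j\le0),\qquad\Pi_k=\prod_{i=0}^r\delta_{k-i\nu}^{\theta_i},\qquad\delta_{k+1}=\lambda2^{-k}\Pi_k\quad(k\ge0).\tag{7.2}$$

*The induction.* We construct objectives $f_j$ with minimizers $\bar x_j$, and we answer the evaluation at $x_j$ using $f_j$. Let $\mathcal L_j$ be the affine hull of $x_j,\dots,x_{j-\nu+1}$. We maintain

$$\operatorname{dist}(\bar x_j,\mathcal L_j)\ge3\delta_j,\qquad\|U_e(\bar x_j-x_j)\|\ge3\delta_j\quad\text{for all }e,\tag{7.3}$$

and, for $j\ge1$,

$$\|\bar x_j-\hat x_j\|\ge3\delta_j,\qquad\|\bar x_j-\bar x_{j-1}\|\le(M+1)\delta_j.\tag{7.4}$$

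In passing from $f_{j-1}$ to $f_j$, the changes in the elements will have total norm at most $2^{-j}\epsilon$ and will not alter earlier evaluations.

For $j\le0$, take all elements to be zero and $\bar x_j=0$. Introduce fictitious points $x_j=x_0$, where $\|U_ex_0\|\ge3/\beta$ for all $e$. Then (7.3) holds.

Suppose that the construction has reached stage $k\ge0$, so that the method has chosen $x_{k+1}$ and $\hat x_{k+1}$. Since $\delta_{j+1}\le\lambda\delta_j$ for $j\ge0$, (7.4) implies, for small $\lambda$, that

$$\|\bar x_k-\bar x_j\|\le\beta\delta_j\qquad(j\le k).\tag{7.5}$$

*Selecting two elements.* For $j\le k$, let $p_j$ be $\bar x_j$ minus its projection onto $\mathcal L_j$. Since $\dim\mathcal L_j\le n-2$, there is a two-dimensional subspace $W_j$ that contains $p_j$ and is orthogonal to the directions of $\mathcal L_j$. Choose unit vectors $n_{e,j}\in W_j\cap b_e^\perp$ with $n_{e,j}^Tp_j\ge0$.

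If $a\in W_j$ is a unit vector with $|a^Tb_e|\ge\beta$, the sine of the angle between $a$ and $n_{e,j}$ is at least $\beta$. Taking $a\perp p_j$ and using (7.1), we see that all but at most $\nu$ indices $e$ satisfy $n_{e,j}^Tp_j\ge\beta\|p_j\|$. For these indices, (7.3) and (7.5) give

$$n_{e,j}^T(\bar x_k-x_j)\ge\beta\delta_j.\tag{7.6}$$

At least $E-r\nu=\nu+1$ indices have this property at all the stages $j=k,k-\nu,\dots,k-(r-1)\nu$. Let $e_1$ be one of them. By (7.1) with $a=n_{e_1,k}$, there is another, $e_2$, such that the angle between $n_{e_1,k}$ and $n_{e_2,k}$ has sine at least $\beta$.

*Perturbations that preserve earlier evaluations.* Fix $e\in\{e_1,e_2\}$ and put $\eta=\delta_{k-r\nu}$. For $0\le i<r$, write

$$n_i=n_{e,k-i\nu},\qquad a_i=\min\{n_i^T(\bar x_k-x_{k-i\nu}),\eta\}.$$

By (7.6), $a_i\ge\beta\delta_{k-i\nu}$. Let $\chi$ be a fixed smooth function on $\mathbb R^\nu$ that equals one near the origin and is supported in the open unit ball. Define

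$$h(x)=\eta^{\theta_r}\,\chi\!\left(\frac{U_e(x-\bar x_k)}{\eta}\right)\prod_{i=0}^{r-1}\big(n_i^T(x-\bar x_k)+a_i\big)^{q+1}.$$

Since $n_i\perp b_e$, this is a function of $U_ex$. It has the form $\eta^s\Gamma(U_e(x-\bar x_k)/\eta)$, where $\|\Gamma\|_s$ is uniformly bounded because $a_i\le\eta$. As $\eta\le1$, both $h(x)$ and $h(x)\,n_0^T(x-\bar x_k)$ have norm at most a constant $\kappa_0$, independent of $k$ and $\lambda$.

Both functions vanish, together with their first $q$ derivatives, at every $x_j$ with $j\le k$. To see this, first let $j\le k-r\nu$. Then (7.3) and (7.5) place $x_j$ outside the support. Otherwise $k-(i+1)\nu<j\le k-i\nu$ for some $i<r$, and $n_i^Tx_j=n_i^Tx_{k-i\nu}$. Either the $i$-th affine factor vanishes at $x_j$, or $|n_i^T(x_j-\bar x_k)|>\eta$ and $x_j$ is again outside the support.

Put $B=\eta^{\theta_r}\prod_{i=1}^{r-1}a_i^{q+1}$. We distinguish two cases.

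- If $a_0^{q+1}\ge\delta_k^q$, take $h_e(x)=h(x)\,n_0^T(x-\bar x_k)$. Then $\nabla h_e(\bar x_k)=a_0^{q+1}Bn_0$. This case includes $k=0$, where $a_0=1$.
- Otherwise take $h_e=h$. Then $\nabla h_e(\bar x_k)=(q+1)a_0^qB\big(n_0+\sum_{i\ge1}(a_0/a_i)n_i\big)$. Since $\delta_k\le\lambda\delta_{k-1}^q$ and $q^2\ge q+1$, we have $a_0\le\lambda^{1/2}\delta_{k-1}$. Hence $a_0/a_i\le\lambda^{1/2}/\beta$ for $i\ge1$.

In both cases,

$$\nabla h_e(\bar x_k)=A_e(n_{e,k}+\zeta_e),\qquad A_e\ge\beta^s\Pi_k,\qquad\|\zeta_e\|\le r\lambda^{1/2}/\beta.\tag{7.7}$$

*Moving the minimizer.* Choose a unit vector $a\in W_k$ orthogonal to $x_{k+1}-x_k$. Consider the following $E+2$ affine functions of $g\in W_k$:

$$a^T(\bar x_k+g-x_{k+1}),\qquad a^T(\bar x_k+g-\hat x_{k+1}),\qquad n_{e,k}^T(\bar x_k+g-x_{k+1})\quad(e=1,\dots,E).\tag{7.8}$$

Each is smaller than $4\delta_{k+1}$ in absolute value only on a strip of width $8\delta_{k+1}$. Inside the disc $\|g\|\le M\delta_{k+1}$, these strips have total area at most $16(E+2)M\delta_{k+1}^2<\pi M^2\delta_{k+1}^2$. We may thus choose $g$ in the disc and outside every strip.

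Write $g=g_1n_{e_1,k}+g_2n_{e_2,k}$, so that $|g_i|\le M\delta_{k+1}/\beta$, and set

$$f_{k+1}=f_k-\frac{g_1}{A_{e_1}}h_{e_1}-\frac{g_2}{A_{e_2}}h_{e_2}.$$

Earlier evaluations are unchanged. By (7.2) and (7.7), the changes in the elements have total norm at most $2\kappa_0M\beta^{-s-1}\lambda2^{-k}$. For small $\lambda$, this is at most $2^{-k-1}\epsilon$.

Let $g'=-\nabla f_{k+1}(\bar x_k)$. For small $\lambda$, (7.7) gives $\|g'-g\|\le\frac12\delta_{k+1}$. Since $\|\nabla^2f_{k+1}-I\|\le\epsilon$, we also have

$$\|\bar x_{k+1}-\bar x_k-g'\|\le2\epsilon\|g'\|\le\tfrac12\delta_{k+1}.$$

Thus $\bar x_{k+1}$ lies within $\delta_{k+1}$ of $\bar x_k+g$. When $\bar x_k+g$ is replaced by $\bar x_{k+1}$, each expression in (7.8) is still at least $3\delta_{k+1}$ in absolute value. The set $\mathcal L_{k+1}$ lies in the hyperplane $a^T(x-x_{k+1})=0$, and $|n_{e,k}^Tv|\le\|U_ev\|$ for all $v$. Hence (7.3) and (7.4) hold at stage $k+1$.

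*The limit.* The elements converge in $\|\cdot\|_s$, and the limiting problem reproduces every evaluation. Its solution is $x^*=\lim\bar x_k$. By (7.4) and (7.5), $\|\hat x_k-x^*\|\ge2\delta_k$.

Finally, let $m_k=\max_{j\le k}\rho^{-j}\log(1/\delta_j)$. Equations (2.2) and (7.2) give

$$m_{k+1}\le m_k+\rho^{-k-1}\big(k\log2+\log(1/\lambda)\big).$$

The increments are summable, so $m_k$ is bounded by some $\kappa$. Therefore $\delta_k\ge\exp(-\kappa\rho^k)$. □

Under AS1–AS5, Variant A reaches an error of $\varepsilon$ in at most $\log_\rho\log(1/\varepsilon)+O(1)$ evaluations. Theorem 9 shows that every deterministic method needs at least this many on some problem of the class, up to the additive constant. The order (2.2) is therefore optimal whenever $\nu=1$ or $s<q+1+\rho$. Since the lower bound uses strictly complementary problems, dropping strict complementarity does not lower the optimal order.

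## 8 Conclusion

We have given an interior point algorithm whose componentwise order exceeds the order $q$ of the derivatives it evaluates, provided the data are of class $C^s$ with $s>q+1$. Eventually it uses one evaluation point and one primal-dual factorization per barrier parameter. The result requires linear independence and the strong second-order condition. When strict complementarity fails, it also assumes convergence of the iterates, and the degenerate constraints receive barrier weights of order $\mu_k^2$.

Some questions remain open. We have not relaxed linear independence. For $\nu\ge2$ and $s\ge q+1+\rho$, Theorem 9 still applies, but we do not know whether its order can be attained. For unstructured problems in $n\ge2$ variables with $s\le2q+1$, we have only placed the optimal order between $\rho(q,n,s)$ and $\rho(q,n-1,s)$. Both bounds tend to $q$ as $n$ grows, so a substantial gain on large problems requires structure. Finally, the analysis assumes exact arithmetic, and the asymptotic regime may begin only at very high accuracy. We make no claim about performance in fixed precision.
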